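# Dissipative Spectral Form Factor of Coulomb Gases and Random Normal Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Prosen and Chan computed the dissipative spectral form factor (DSFF) of the complex Ginibre ensemble. We extend their large-$N$ formula to the two-dimensional Coulomb gas at every fixed inverse temperature $\beta>0$, in any smooth confining potential whose equilibrium droplet satisfies a mild regularity condition. The dip is the squared Fourier transform of the equilibrium density, the ramp is $\mathcal A|\tau|^2/(2\pi\beta)$, where $\mathcal A$ is the area of the droplet, and the plateau is $N$. For general $\beta$ we prove this, together with Gaussian fluctuations, for all but a vanishing fraction of the complex times in each window $T\le|\tau|\le2T$. Here $T$ must exceed a power of $\log N$ and differ from $\sqrt N$ by at least such a factor. For random normal matrices ($\beta=2$) we obtain the connected DSFF at every time beyond a power of $\log N$, including the Heisenberg time, and we express the higher moments of the DSFF through its connected and disconnected parts. The crossover has the Ginibre shape exactly when the equilibrium density is flat.

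---

*Introduction.* The DSFF was introduced by Li, Prosen and Chan [1] as a diagnostic of chaos in complex spectra. Their main result is its evaluation for the complex Ginibre ensemble (GinUE), where it has a dip, a quadratic ramp and a plateau. The solution has since been extended to the elliptic GinUE [2,3], and matrices with independent entries have been treated for $|\tau|\ll N^{2/7}$, before the ramp appears [4].

The GinUE eigenvalues form a Coulomb gas at $\beta=2$ in a quadratic potential. Other values of $\beta$ are used to model intermediate statistics and other symmetry classes of open systems [5,6], and physical spectra rarely have a flat density [7,8]. In [1] the ramp is related to perfect screening in this gas [9], which is taken as an assumption. Two kinds of rigorous results are close to this question. Central limit theorems at all $\beta$ describe one smooth test function on a macroscopic or mesoscopic scale [10–12], and exponential decay of correlations is known at high temperature [13]. The DSFF involves a plane wave that covers the whole spectrum, including its edge. This wave is a sum of about $|\tau|^2$ mesoscopic test functions, and the central limit theorems do not control the sum of their covariances at a given $\tau$.

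In this letter we prove the dip-ramp-plateau formula at typical times for every $\beta>0$ and every regular potential, away from very short times and from the Heisenberg time. At $\beta=2$ we also cover the Heisenberg time, and the connected part has no exceptional times.

*Dissipative spectral form factor.* For points $z_1,\dots,z_N\in\mathbb C$ and a complex time $\tau$, put
$$
Z(\tau)=\sum_je^{i\,\mathrm{Re}(\bar\tau z_j)},\qquad K_\alpha=\langle|Z|^{2\alpha}\rangle,\qquad K=K_1=K_d+K_c .
\tag{1}
$$
The disconnected part is $K_d=|\langle Z\rangle|^2$. The connected part $K_c$ is the variance of $Z$ and includes the contact term. The large-$N$ result of [1] is
$$
K_{\rm GinUE}\simeq N^2\,\frac{4J_1(|\tau|)^2}{|\tau|^2}+N\left(1-e^{-|\tau|^2/4N}\right).
\tag{2}
$$

*Coulomb gas at arbitrary temperature.* Let the points have joint density proportional to
$$
\prod_{j<l}|z_j-z_l|^\beta\,\exp\Big(-\frac{\beta N}{2}\sum_jQ(z_j)\Big),
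\tag{3}
$$
where $Q$ is smooth and $Q(z)/\log|z|\to\infty$ at infinity. We use the following standard facts [14]. The equilibrium measure $\mu$ has compact support $S$, the droplet, and has density $q/\pi$ on $S$, where $q=\partial\bar\partial Q$. For a suitable constant, the function
$$
\zeta(z)=Q(z)-2\int\log|z-z'|\,d\mu(z')-\text{const}
$$
is nonnegative and vanishes on $S$.

We call $Q$ *regular* if $q>0$ on $S$ and there are $a\in(0,1]$ and $C_0$ such that
$$
\zeta(z)\ge C_0^{-1}\min\{\mathrm{dist}(z,S),1\}^{1/a},\qquad
\mathrm{area}\{z:\mathrm{dist}(z,\partial S)\le\delta\}\le C_0\delta^a\quad(0<\delta\le1).
\tag{4}
$$
Given $q>0$ on $S$, this holds whenever $\partial S$ is smooth and $\zeta>0$ off $S$. No symmetry is required, and $S$ may have holes and several components.

Let $\mathcal A$ be the area of $S$, and set
$$
\hat\mu(\tau)=\int e^{i\,\mathrm{Re}(\bar\tau z)}d\mu(z),\qquad
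\sigma^2(\tau)=\min\Big\{\frac{\mathcal A|\tau|^2}{2\pi\beta},\,N\Big\}.
\tag{5}
$$
We write $\mathrm{Av}_T$ for the area average over the window $T\le|\tau|\le2T$.

**Theorem 1.** *Let $\beta>0$ and let $Q$ be regular. There are $c,C>0$ such that, with*
$$
\varepsilon(T)=(\log N)^C\Big[\min\{T,N\}^{-c}+\min\{T/\sqrt N,\sqrt N/T\}^{c}\Big],
$$
*the following holds for all large $N$ and all $T\ge1$ with $\varepsilon(T)\le1$.*

*(a) The DSFF and its connected part satisfy*
$$
\mathrm{Av}_T\left|\frac{K}{N^2|\hat\mu|^2+\sigma^2}-1\right|\le\varepsilon(T),\qquad
\mathrm{Av}_T\left|\frac{K_c}{\sigma^2}-1\right|\le\varepsilon(T).
\tag{6}
$$

*(b) At every time in the window, $K_c\ge(1-\varepsilon(T))\sigma^2$.*

*(c) If $\varepsilon(T_N)\to0$, there are subsets of the windows, of relative area tending to one, such that $(Z-N\hat\mu)/\sigma$ converges in law to a standard complex Gaussian along every sequence of times in these subsets.*

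We make three comments. Firstly, the absolute values in (6) are inside the average. Hence the formula holds at individual times with relative error $\sqrt\varepsilon$, outside a fraction $\sqrt\varepsilon$ of the window. By (b), the exceptional times of $K_c$ can only be peaks.

Secondly, the ramp depends on the potential only through $\mathcal A$. Its coefficient is the one predicted by perfect screening, and it meets the plateau at $\tau_{\rm Hei}=(2\pi\beta N/\mathcal A)^{1/2}$.

Thirdly, for $Q=|z|^2$ the formula reads
$$
K\simeq N^2\frac{4J_1(|\tau|)^2}{|\tau|^2}+\min\Big\{\frac{|\tau|^2}{2\beta},N\Big\}.
$$
So the dip ends at times of order $N^{2/5}$ at every temperature.

*Random normal matrices.* At $\beta=2$, Eq. (3) is the eigenvalue law of a random normal matrix with potential $Q$. Define
$$
\sigma_2^2(\tau)=N\int\Big(1-e^{-|\tau|^2/(4Nq(z))}\Big)\,d\mu(z).
\tag{7}
$$

**Theorem 2.** *Let $\beta=2$ and let $Q$ be regular. There are $c,C>0$ such that, with $\varepsilon_2(T)=(\log N)^C\min\{T,N\}^{-c}$, the following holds for all large $N$.*

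*(a) For every $\tau$ with $\varepsilon_2(|\tau|)\le1$, we have $|K_c/\sigma_2^2-1|\le\varepsilon_2(|\tau|)$.*

*(b) The bounds (6) hold with $\sigma_2,\varepsilon_2$ in place of $\sigma,\varepsilon$ whenever $\varepsilon_2(T)\le1$. If $Q$ is radial and $S$ is a disc or an annulus, then also $|\langle Z\rangle-N\hat\mu|\le CN^{3/8}\log^3N$ for every $\tau$.*

*(c) Along every sequence with $\varepsilon_2(|\tau|)\to0$, the variable $(Z-\langle Z\rangle)/\sigma_2$ converges with all moments to a standard complex Gaussian. Hence, for each fixed integer $\alpha\ge1$,*
$$
K_\alpha=(1+o(1))\sum_{n=0}^\alpha\binom\alpha n^2n!\;\sigma_2^{2n}K_d^{\alpha-n}.
\tag{8}
$$

For $Q=|z|^2$ this gives Eq. (2): the error in $\langle Z\rangle$ is smaller than $N^{2/5}$, the size of $Z$ at the bottom of the dip. For the elliptic GinUE at fixed non-Hermiticity, $q$ is constant and (7) agrees with [3]. In general, (7) is a mixture of Ginibre curves. By uniqueness of Laplace transforms, it is a single rescaled Ginibre curve if and only if $q$ is constant on $S$. This quantifies the need for unfolding discussed in [7,8].

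*Discussion.* We have extended Eq. (2) in two directions, the temperature and the potential. The proof approximates $Z-N\hat\mu$ in mean square by a variable whose variance is given by an exact identity. On the ramp, the error is a Fourier mode of the local shear stress. We show that this stress is small, because otherwise the gas could lower its energy by turning the particles in a slightly elliptic region by a quarter turn. Plancherel's theorem converts this local fact into a statement about most times.

For $\beta\ne2$ we do not determine the crossover at $\tau_{\rm Hei}$, and we do not know whether the exceptional times can be removed. At low temperature, removing them would exclude Bragg-type peaks at long wavelengths. For nonradial potentials, the disconnected part is identified only at typical times, even at $\beta=2$.

---

# Supplementary Material

The proofs are arranged as follows.

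- A. Notation and exact identities
- B. A uniform bound on the potential
- C. Smallness of the shear stress
- D. Ramp and plateau: proof of Theorem 1
- E. Random normal matrices: proof of Theorem 2

## A. Notation and exact identities

Put $b=\beta/2$ and $L=\log N$. Throughout, $N$ is large, and the constants $c,C$ depend only on $\beta$ and $Q$. For a random variable, $\|X\|=\langle|X|^2\rangle^{1/2}$. We write $D(x,r)$ for a disc. We fix a smooth radial cutoff $0\le\theta\le1$, equal to $1$ on $D(0,1)$ and supported in $D(0,2)$.

We magnify all lengths by $\sqrt N$ and keep the letters $z_j$ and $S$. The potential becomes $V(z)=NQ(z/\sqrt N)$, and $\zeta$ is rescaled in the same way. Now $q=\partial\bar\partial V$, and $|\nabla^nq|\le C_nN^{-n/2}$ for $|z|\le C\sqrt N$. Set
$$
m=\pi^{-1}q\,1_S,\qquad \nu=\sum_j\delta_{z_j}-m,\qquad k=\tau/\sqrt N,\qquad e_k(z)=e^{i\,\mathrm{Re}(\bar kz)}.
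$$
Then $m$ has mass $N$, and $\nu(e_k)=Z-N\hat\mu$.

For a kernel $F(z,z')$ we write $u=z-z'$ and
$$
[F]=\iint_{z\ne z'}F\,d\nu\,d\nu .
$$
The density (3) is proportional to $e^{-H}$, where
$$
H/b=-\sum_{j\ne l}\log|z_j-z_l|+\sum_jV(z_j)=-[\log|u|]+\sum_j\zeta(z_j)+\text{const}.
\tag{S1}
$$
For $v\in C_c^\infty(\mathbb C)$ define
$$
W(v)=\sum_j\big(\partial v(z_j)-v(z_j)\,\partial_jH\big).
$$
The next lemma consists of the Ward identity and the Bochner–Kodaira identity [15].

**Lemma 1.** *For every smooth function $\Psi$ of the configuration that is bounded together with its gradient,*
$$
\langle W(v)\Psi\rangle=-\Big\langle\sum_jv(z_j)\partial_j\Psi\Big\rangle,\qquad
\|W(v)\|^2=\Big\langle\sum_j\big(|\bar\partial v|^2+bq|v|^2\big)(z_j)\Big\rangle .
\tag{S2}
$$
*In particular $\langle W(v)\rangle=0$.*

*Proof.* On configurations of distinct points, $D_j=\partial_j-\partial_jH$ is minus the adjoint of $\bar\partial_j$, and $\bar\partial_lD_j-D_j\bar\partial_l=-bq(z_j)\delta_{jl}$. For smooth functions $v_j$ compactly supported in this open set, it follows that
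$$
\langle D_jv_j\,\overline{D_lv_l}\rangle=\langle\bar\partial_lv_j\,\overline{\bar\partial_jv_l}\rangle+b\,\delta_{jl}\langle q(z_j)|v_j|^2\rangle .
$$
Take for $v_j$ the product of $v(z_j)$ and the cutoff
$$
\prod_i\theta(sz_i)\prod_{i<l}\big(1-\theta((z_i-z_l)/s)\big),
$$
and let $s\to0$ at fixed $N$. The gradient of the cutoff tends to zero pointwise. Both this gradient and $v(z_j)\partial_jH$ are dominated by a multiple of $1+\sum_{i<l}|z_i-z_l|^{-1}$, which is square integrable because $\beta>0$. Dominated convergence gives both identities. ∎

Let $\phi=\log|\cdot|^2*\nu$, so that $\partial\bar\partial\phi=\pi\nu$. Let $f$ be smooth and compactly supported in the interior of $S$, and put $v=\bar\partial f/q$. In the interior of $S$ we have $\partial V(z)=\int(z-z')^{-1}dm(z')$. Therefore
$$
-b^{-1}\sum_jv(z_j)\partial_jH=\Big[\frac{v(z)}u\Big]+\int v\,\partial\phi\,dm .
$$
The last integral equals $\pi^{-1}\int\bar\partial f\,\partial\phi=-\nu(f)$. After symmetrizing, we obtain
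$$
\mathcal R(f):=\nu(f)+b^{-1}W(v)=\frac12\Big[\frac{v(z)-v(z')}{u}\Big]+b^{-1}\sum_j\partial v(z_j).
\tag{S3}
$$

## B. A uniform bound on the potential

Let $p_j$ be the conditional density of $z_j$ given the other points. For $|x|\le C\sqrt N$, the function $\log p_j(z)+C|z-x|^2$ is subharmonic on $D(x,1)$. Hence
$$
p_j(x)\le C\int_{D(x,1)}p_j .
\tag{S4}
$$
The first step of the next proof is Ameur's localization argument [16]. For related bounds on the potential, see [17].

**Lemma 2.** *We have $p_j\le C$ everywhere. There is an event $\Omega$, of probability at least $1-N^{-100}$, on which*
$$
\zeta(z_j)\le CL\quad\text{for all }j,\qquad \int_{D(x,1)}|\phi|\le CL\quad\text{for all }x\in\mathbb C .
\tag{S5}
$$

*Proof.* The function $\phi_j=\phi-\log|\cdot-z_j|^2$ does not depend on $z_j$, and $p_j\propto e^{b(\phi_j-\zeta)}$. It is subharmonic off $S$ and tends to $-\infty$ at infinity, so it attains its maximum $M_j$ on $S$. At that point $p_j\le C$ by (S4). Thus
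$$
p_j\le Ce^{-bY_j},\qquad Y_j:=M_j-\phi_j+\zeta\ge\zeta\ge0 .
$$
It follows that $\langle e^{bY_j(z_j)/2}\rangle\le C\int e^{-b\zeta/2}\le CN$. By Markov's inequality, the event $\Omega=\{Y_j(z_j)\le CL\text{ for all }j\}$ has the stated probability.

On $\Omega$ we have $\zeta(z_j)\le CL$ and $\phi_j(z_j)\ge M_j-CL$. By (4), all points lie within distance $N^{(1-a)/2}$ of $S$.

The function $\phi$ is subharmonic off $S$ on the Riemann sphere and vanishes at infinity. So $M=\sup\phi\ge0$ is attained on $S$, which gives $M\le M_j+CL$. Since $\partial\bar\partial\phi_j\ge-C$, the average of $\phi$ over $D(z_j,2)$ is at least $\phi_j(z_j)-C\ge M-CL$.

Consider the continuous function $\psi(x)=\int_{D(x,1)}(M-\phi)$. Its integrand is nonnegative, so $\psi\le CL$ on the closed unit discs around the $z_j$. Outside these discs $\psi$ is subharmonic, also at infinity, where it equals $\pi M$. The maximum principle gives $\psi\le CL$ everywhere and $M\le CL$. This proves (S5). ∎

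On $\Omega$, Lemma 2 implies
$$
|\nu(f)|\le CL,\qquad |\nu|(D(x,1))\le CL,
\tag{S6}
$$
for every $f$ supported in a disc of radius $\ell\ge1$ with $|\nabla^2f|\le\ell^{-2}$. The first bound follows from $\nu(f)=\pi^{-1}\int\phi\,\partial\bar\partial f$. The second follows from the first with $\ell=2$ and the boundedness of $m$.

In the next lemma, $\nu'$ is either $\nu$ or its image under an affine map whose linear part and inverse are bounded. It also satisfies (S6). We write $|U_\ell|$ for the area of the $\ell$-neighbourhood of a set $U$.

**Lemma 3.** *Suppose that $F(z,z')$ vanishes unless $z\in U$ and $|u|\le Cr$. On $\Omega$ the following hold.*

*(i) If $1\le\ell\le r$ and $|\nabla^nF|\le C\ell^{-n}$ for $0\le n\le4$, then*
$$
\Big|\iint F\,d\nu'd\nu\Big|\le CL^2|U_\ell|\,r^2\ell^{-4}.
$$

*(ii) If $1\le h\le r\le h^2$ and $|\nabla^nF|\le C\min\{|u|,h\}^{-n}$ for $0\le n\le4$, then*
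$$
\Big|\iint_{z\ne z'}F\,d\nu'd\nu\Big|\le CL^2|U_h| .
$$
*If also $F=0$ for $|u|\le\ell$, where $1\le\ell\le h$, this bound gains the factor $\ell^{-2}+r^2h^{-4}$.*

*Proof.* For (i), a partition of unity at scale $\ell$ in both variables splits $F$ into $O(|U_\ell|r^2\ell^{-4})$ pieces. Apply (S6) to each piece, first in $z'$ and then in $z$.

For (ii), decompose smoothly and dyadically in $|u|$. The part with $|u|\le2$ is $O(L^2|U_h|)$ by the second bound in (S6). By (i), a shell $|u|\asymp s\le h$ contributes $O(L^2|U_h|s^{-2})$, and the part with $|u|\gtrsim h$ contributes $O(L^2|U_h|r^2h^{-4})$. Summing proves both claims. ∎

## C. Smallness of the shear stress

A *bulk bump of radius $r$* is a smooth function $f$ supported in a disc $D(x,r)$, with $D(x,3r)\subset S$ and $|\nabla^nf|\le r^{-n}$ for $0\le n\le10$. Necessarily $r\le C\sqrt N$. We assume that $r$ exceeds a large constant, and put
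$$
\ell=r^{1/15},\qquad h=\ell^2,\qquad R=\ell^3,\qquad
\Sigma(f)=\big[f(z)\,\theta(u/\ell)\,\bar u/u\big].
$$

The quantity $\Sigma(f)$ is the shear stress tested against $f$. Its smallness is also the central step of [10–12], where the corresponding quantity is called the anisotropy or angle term and is estimated by comparing free energies. We give a direct proof. Its use of Jensen's inequality for a random move follows Thoma [18].

**Lemma 4.** *For a bulk bump of radius $r$, $\|1_\Omega\Sigma(f)\|\le CL^4r^2\ell^{-1/2}$.*

*Proof. Step 1: the move.* Place the origin at any point for which $D(0,3R)\subset S$. Fix $\omega\in\{\pm1,\pm i\}$ and $t=\ell^{-1/2}$, and define the real-linear map
$$
Bz=i\big(\sqrt{1+t^2}\,z+t\omega\bar z\big).
$$
It has determinant one and $B^2=-1$. Hence it preserves the norm $|z|_B=\big((|z|^2+|Bz|^2)/2\big)^{1/2}$.

Let $0\le\eta\le1$ be a smooth function of $|z|_B$, equal to $1$ for $|z|_B\le R$ and to $0$ for $|z|_B\ge R+h$, with $|\nabla^n\eta|\le C_nh^{-n}$. It is supported in $D(0,3R)$. The layer $\Lambda=\{R\le|z|_B\le R+h\}$ has area $O(Rh)=O(\ell^5)$.

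Let each particle jump independently from $z$ to $Bz$ with probability $\eta(z)$. The one-particle operator is $Pg=\eta\,(g\circ B)+(1-\eta)g$. It preserves Lebesgue measure because $\eta\circ B=\eta$. Let $\widetilde H=P^{\otimes N}H$ be the mean energy after the move. By Jensen's inequality, $\int e^{-\widetilde H}\le\int P^{\otimes N}e^{-H}=\int e^{-H}$. Thus
$$
\langle e^{H-\widetilde H}\rangle\le1,\qquad\text{and so}\qquad\|(H-\widetilde H)_+\|\le\sqrt2 .
\tag{S7}
$$

*Step 2: the background.* We work on $\Omega$. Let $G=\log|\cdot|$ and $m_1=mP-m$. All jumps take place inside $S$, where $\zeta=0$, so (S1) gives
$$
(H-\widetilde H)/b=\big[(P\otimes P)G(u)-G(u)\big]+2\nu\big(P(G*m_1)\big)+m_1(G*m_1).
$$
The measure $m_1$ is supported in $D(0,3R)$ and has density $O(R/\sqrt N)$. On this disc, $|G*m_1|\le CLR^3/\sqrt N$. Moreover,
$$
\nu\big(P(G*m_1)\big)=\tfrac12m_1(\phi)+\nu\big((P-1)(G*m_1)\big).
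$$
By (S5) and (S6), all terms containing $m_1$ are $O(L^2R^5/\sqrt N)=O(L^2)$. With $\eta=\eta(z)$ and $\eta'=\eta(z')$, we obtain
$$
\frac{H-\widetilde H}{b}=\Big[\eta\eta'\log\frac{|Bu|}{|u|}\Big]
+2\Big[\eta(1-\eta')\log\frac{|Bz-z'|}{|z-z'|}\Big]+O(L^2).
\tag{S8}
$$

*Step 3: the mixed term.* Since $p_j\le C$, we may discard an event of probability at most $N^{-100}$ and assume that $|z_j-z_l|$ and $|Bz_j-z_l|$ exceed $N^{-60}$ for all $j\ne l$.

Let $F=\eta(1-\eta')\log|u|$. The mixed bracket is the difference of the integrals of $F$ against $B_*\nu\otimes\nu$ and against $\nu\otimes\nu$, with the terms $j=l$ omitted. Restoring these terms in the first integral costs $\sum_j|F(Bz_j,z_j)|\le CL^2\ell^5$. Indeed, only points in $\Lambda$ contribute, and $|Bz-z|\asymp R$ there.

We cut each integral smoothly into four ranges of $|u|$. Note that $F\ne0$ forces $\mathrm{dist}(z,\Lambda)\le C|u|$.

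- The range $|u|\le2$ contributes $O(L^3Rh)$. This follows from (S6), the separation just assumed, and the local integrability of the logarithm.
- The range $1\le|u|\le2h$ contributes $O(L^3Rh)$, by Lemma 3(ii) applied to $F/L$ with $U$ a $Ch$-neighbourhood of $\Lambda$.
- The range $h\le|u|\le20R$ contributes $O(L^3R^4h^{-4})$, by Lemma 3(i).
- For $|u|\ge10R$ we have $\eta'=0$, and only $O(L)$ dyadic shells meet the supports. On each shell, apply (S6) in $z'$, and then in $z$ after a partition at scale $h$. The total is $O(L^4R^2h^{-2})$.

So the mixed term is $O(L^4\ell^5)$.

*Step 4: the inner term.* We have
$$
\log(|Bu|/|u|)=t\,\mathrm{Re}(\omega\bar u/u)+t^2F_t(u),
$$
where $F_t$ is homogeneous of degree zero and smooth on the unit circle, uniformly in $t$. By Lemma 3(ii), the second term contributes $O(t^2L^2R^2)=O(L^2\ell^5)$ to (S8). Next,
$$
[\eta\eta'\,\bar u/u]-\Sigma(\eta^2)=\big[\eta(\eta'-\eta)\theta(u/\ell)\,\bar u/u\big]+\big[\eta\eta'(1-\theta(u/\ell))\,\bar u/u\big].
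$$
The first kernel on the right is $\ell/h$ times a kernel allowed in Lemma 3(ii). The second is allowed and vanishes for $|u|\le\ell$. So the right side is $O(L^2R^2/\ell)$.

Insert these bounds in (S8), divide by $t$, and use (S7). The discarded event is negligible because $|\Sigma(\eta^2)|\le4N^2$. We get
$$
\big\|1_\Omega\big(\mathrm{Re}\,\omega\Sigma(\eta^2)\big)_+\big\|\le CL^4R^2\ell^{-1/2}.
\tag{S9}
$$

*Step 5: averaging over the centre.* A bulk bump is a linear combination, with bounded coefficients, of a bounded number of nonnegative functions supported in $D(x,2r)$ with the same derivative bounds. So assume that $f$ is such a function.

Put $f_1=f*\eta^2/\int\eta^2$. This is a positive superposition of translates of $\eta^2$, and (S9) applies to each translate. Minkowski's inequality gives
$$
\big\|1_\Omega\big(\mathrm{Re}\,\omega\Sigma(f_1)\big)_+\big\|\le CL^4r^2\ell^{-1/2}.
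$$
Since $|\nabla^n(f-f_1)|\le C(R/r)r^{-n}$ for $n\le4$, Lemma 3(ii) gives $|\Sigma(f-f_1)|\le CL^2rR$. Hence the last display also holds for $f$. The four choices of $\omega$ prove the lemma. ∎

**Proposition 5.** *For a bulk bump of radius $r$,*
$$
\|1_\Omega\mathcal R(f)\|\le CL^4r^{-1/30}+Cr/\sqrt N .
$$

*Proof.* We use (S3), where $|\nabla^nv|\le Cr^{-1-n}$. By (S6),
$$
\sum_j\partial v(z_j)=\nu(\partial v)-\pi^{-1}\int v\,\partial q=O(Lr^{-2}+r/\sqrt N).
\tag{S10}
$$
It remains to estimate the bracket of the kernel
$$
\frac{v(z)-v(z')}{u}=\int_0^1\Big(\partial v(z'+su)+\frac{\bar u}u\,\bar\partial v(z'+su)\Big)ds .
$$
On a dyadic shell $|u|\asymp s\ge r$, treat $v(z)/u$ and $v(z')/u$ separately and apply (S6) in each variable. This gives $O(L^2/(rs))$, which sums to $O(L^2r^{-2})$. The smoothly cut range $\ell\le|u|\le2r$ gives $O(L^2\ell^{-2})$, by Lemma 3(ii) with $r$ in place of $h$.

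In the remaining part, which carries the factor $\theta(u/\ell)$, replace the kernel by $\partial v(z)+\bar\partial v(z)\bar u/u$. By Lemma 3(ii) the error is $O(L^2\ell/r)$. Restoring the diagonal and using Lemma 3(i), we find
$$
[\partial v(z)\theta(u/\ell)]=O(L^2\ell^{-2})-\sum_j\partial v(z_j),
$$
and (S10) applies. The last term is $\Sigma(\bar\partial v)$. The proof of Lemma 4 uses only five derivatives of the bump, so it applies to $r^2\bar\partial v$ and gives $\|1_\Omega\Sigma(\bar\partial v)\|\le CL^4\ell^{-1/2}$. ∎

## D. Ramp and plateau: proof of Theorem 1

Put $\kappa=T/\sqrt N$. We call a quantity *small* if it is bounded by $\varepsilon(T)$ for some choice of $c,C$. Sums and square roots of small quantities are small. The condition $\varepsilon(T)\le1$ lets us assume that $T$ is large, and that either $\kappa$ or $1/\kappa$ is large. Accordingly, $\sigma^2$ equals $N$ or $\mathcal A|\tau|^2/(2\pi\beta)$ throughout the window.

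For each time in the window we construct $v_k\in C_c^\infty$. Put
$$
W_k=W(v_k),\qquad X_k=\sum_j(v_k\,\partial\overline{e_k})(z_j),\qquad X_k'=\sum_j(v_k\,\partial e_k)(z_j).
$$
We will show that
$$
\big|\sigma^{-2}\|W_k\|^2-1\big|+\big\langle|\sigma^{-2}X_k+1|\big\rangle\quad\text{is small at every time,}
\tag{S11}
$$
$$
\mathrm{Av}_T\;\sigma^{-2}\big(\|\nu(e_k)-W_k\|^2+\langle|X'_k|\rangle\big)\quad\text{is small.}
\tag{S12}
$$

### 1. The ramp

Let $\kappa\le1$, and put $r=1/\kappa$, $\delta=T^{-a/2}$ and $d=\delta\sqrt N$. Then $d\ge r\sqrt T$, and on $\Omega$ all points lie within distance $d$ of $S$.

Choose a smooth $0\le\chi\le1$ that vanishes outside $S$ and within distance $d$ of $\partial S$. Let it equal $1$ at points of $S$ farther than $3d$ from $\partial S$, with $|\nabla^n\chi|\le C_nd^{-n}$. Set
$$
v_k=-\frac{\bar\partial(\chi e_k)}{bq}=-\frac{ik}{2bq}\,\chi e_k+O(\kappa T^{-1/2}).
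$$
Also $|\nabla v_k|\le C\kappa^2$. On $\Omega$, (4) and (S5) give, for $n=1,2$,
$$
\sum_j\frac{\chi^n}{q}(z_j)=\frac{N\mathcal A}\pi+O(N\delta^a+NL\kappa^2),\qquad
\sum_j\frac{\chi e_{2k}}q(z_j)=O(NT^{-1/2}+NL\kappa^2).
$$
For the second estimate we integrated $\int\chi e_{2k}$ by parts once.

Now $\sigma^2=|k|^2N\mathcal A/(4\pi b)$. So these estimates and (S2) prove (S11). They also show that $\sigma^{-2}\langle|X_k'|\rangle$ is small at every time.

For (S12), consider the compactly supported distribution
$$
\mathcal D(f)=\mathcal R(\chi f)+\nu((1-\chi)f).
$$
It satisfies $\mathcal D(e_k)=\nu(e_k)-W_k$. By (S3), $|\mathcal D(e_k)|\le CN^2$ for every configuration, so the complement of $\Omega$ is negligible.

Fix a nonzero smooth $g\ge0$ supported in $D(0,1/2)$. Its Fourier transform is bounded away from zero on $D(0,2)$. With $g_x=g((\cdot-x)/r)$, Plancherel's theorem gives
$$
\mathrm{Av}_T|\mathcal D(e_k)|^2\le C\kappa^2\int|\mathcal D(g_x)|^2\,d^2x .
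$$
The function $\chi g_x$ vanishes unless $x\in S$, and when it is nonzero it is a bounded multiple of a bulk bump of radius $r$. On $\Omega$, the term $\nu((1-\chi)g_x)$ is $O(L)$ by (S6). It vanishes unless $x$ is within $4d$ of $\partial S$, a region of area $O(N\delta^a)$. Proposition 5 therefore gives
$$
\mathrm{Av}_T\|1_\Omega\mathcal D(e_k)\|^2\le CT^2\big(L^8\kappa^{1/15}+T^{-2}+L^2\delta^a\big).
$$
Since $\sigma\asymp T$, this proves (S12).

### 2. The plateau

Let $\kappa\ge1$. Choose a smooth $0\le\chi\le1$ with bounded gradient, equal to $1$ within distance $\sqrt N$ of $S$ and supported in $D(0,C\sqrt N)$. Set $v_k=2\chi e_k/(i\bar k)$.

On $\Omega$ we have $X_k=-N$ and $X_k'=\sum_je_{2k}(z_j)$. By (S2),
$$
\|W_k\|^2=N+O(N\kappa^{-2}+1),\qquad\langle W_k\,\overline{\nu(e_k)}\rangle=-\langle X_k\rangle=N+O(1),
$$
uniformly for $|k|\ge\kappa/2$. This proves (S11), and it also gives
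$$
\|\nu(e_k)-W_k\|^2=\|\nu(e_k)\|^2-N+O(N\kappa^{-2}+1).
\tag{S13}
$$

Let $n(s)$ be the number of pairs $j\ne l$ with $|z_j-z_l|\le s$. We claim that $\langle1_\Omega n(s)\rangle\le CNLs^2$ for all $s>0$. For $s\ge1$ this follows from (S6). For $s<1$, condition on all points but $z_j$, with $|z_l|\le C\sqrt N$. By (S4), the probability that $|z_j-z_l|\le s$ is at most $Cs^2$ times the probability that $|z_j-z_l|\le2$. Since $\langle n(2)\rangle\le CNL$, the claim follows.

Take a smooth radial probability density $\varphi$ supported in $\{1/2\le|k|\le5\}$ and positive on $\{1\le|k|\le4\}$. Its Fourier transform $\hat\varphi$ is a Schwartz function with $\hat\varphi(0)=1$. Then
$$
\int\kappa^{-2}\varphi(k/\kappa)\|\nu(e_k)\|^2\,d^2k
=\Big\langle\iint\hat\varphi(\kappa u)\,d\nu\,d\nu\Big\rangle=N+O(NL\kappa^{-2}+1).
$$
Here the diagonal gives $N$, the distinct pairs are bounded by the claim, and the terms containing $m$ are $O(N\kappa^{-2})$.

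The left side of (S13) is nonnegative, so its average over the window is $O(NL\kappa^{-2}+1)$. The same computation without $m$ gives $\mathrm{Av}_T\|X_k'\|^2\le CNL$. This proves (S12).

### 3. Conclusion

(a) Since $\langle W_k\rangle=0$, we have $\|N\hat\mu+W_k\|^2=N^2|\hat\mu|^2+\|W_k\|^2$. By the triangle inequality, both
$$
\Big|\sqrt K-\sqrt{N^2|\hat\mu|^2+\|W_k\|^2}\Big|\qquad\text{and}\qquad\big|\sqrt{K_c}-\|W_k\|\big|
$$
are at most $\|\nu(e_k)-W_k\|$. Now (S11) and (S12) give (6).

(b) By (S2) and the Cauchy–Schwarz inequality, $K_c\ge|\langle X_k\rangle|^2/\|W_k\|^2$. This is a bound of Mermin's type [19], and (S11) finishes the proof.

(c) By Markov's inequality, the quantity averaged in (S12) tends to zero uniformly on subsets of relative area tending to one. Take times in these subsets, and put
$$
\xi=\nu(e_k)/\sigma,\qquad\Psi=e^{i(\lambda\bar\xi+\bar\lambda\xi)},\qquad\Phi(\lambda)=\langle\Psi\rangle .
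$$
By (S2), locally uniformly in $\lambda\in\mathbb C$,
$$
\partial_{\bar\lambda}\Phi=\frac i\sigma\langle W_k\Psi\rangle+o(1)
=\sigma^{-2}\big\langle(\lambda X_k+\bar\lambda X_k')\Psi\big\rangle+o(1)=-\lambda\Phi+o(1).
$$
Since $\overline{\Phi(\lambda)}=\Phi(-\lambda)$, also $\partial_\lambda\Phi=-\bar\lambda\Phi+o(1)$. With $\Phi(0)=1$, this gives $\Phi\to e^{-|\lambda|^2}$, the characteristic function of a standard complex Gaussian. ∎

## E. Random normal matrices: proof of Theorem 2

At $\beta=2$ the points are determinantal. Their kernel $\mathcal K$ is the orthogonal projection onto $\{pe^{-V/2}:p\text{ a polynomial},\ \deg p<N\}$. Their density is $\rho(x)=\mathcal K(x,x)$, and
$$
K_c=\frac12\iint|e_k(u)-1|^2|\mathcal K(z,z')|^2=N-\iint e_k(u)|\mathcal K(z,z')|^2 .
\tag{S14}
$$

### 1. The kernel

We show that, for some $c_1\in(0,1)$,
$$
\int|\rho-m|^2+\iint\Big||\mathcal K(z,x)|^2-m(x)\frac{q(x)}\pi e^{-q(x)|z-x|^2}\Big|\,d^2z\,d^2x\le CN^{1-c_1}.
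\tag{S15}
$$
This is an integrated form of the known bulk asymptotics [20]. We prove it because we need a rate under assumption (4).

Let $S'$ be the $N^{(1-a)/2}$-neighbourhood of $S$, and let $\epsilon=L^3/\sqrt N$. For $x\in S'$ we have $q(x)\ge c$. On $D(x,L)$, Taylor's formula gives
$$
V(z)=2\,\mathrm{Re}\,P_x(z)+q(x)|z-x|^2+O(\epsilon)
$$
with a holomorphic polynomial $P_x$. Put
$$
\gamma_x=1_{D(x,L)}\sqrt{q(x)/\pi}\;e^{i\,\mathrm{Im}P_x-q(x)|\cdot-x|^2/2},\qquad
\psi_x=\mathcal K(\cdot,x)/\sqrt{\rho(x)} .
$$
In $L^2(\mathbb C)$, the function $\psi_x=pe^{-V/2}$ has norm one, and $\gamma_x$ has norm at most one. The mean value property of $pe^{-P_x}$ gives
$$
\Big|\int\psi_x\overline{\gamma_x}\Big|=\sqrt{\pi\rho(x)/q(x)}\,\big(1-e^{-q(x)L^2}\big)+O(\epsilon).
\tag{S16}
$$
Hence $\rho\le(1+C\epsilon)q/\pi$ on $S'$. By Lemma 2, $\rho\le CN$ everywhere, and its mass outside $S'$ is at most $N^{-99}$. Since $\rho$ and $m$ have equal mass,
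$$
\int|\rho-m|+\int|\rho-m|^2\le C\big(N\epsilon+\mathrm{area}(S'\setminus S)\big)\le CN^{1-c}.
\tag{S17}
$$

Equation (S16) also bounds the distance from $\psi_x$ to a unimodular multiple of $\gamma_x$. This gives
$$
\int\big||\psi_x|^2-|\gamma_x|^2\big|\le C\big(|1-\pi\rho(x)/q(x)|+\epsilon\big)^{1/2}.
$$
Integrate against $m$, and use the Cauchy–Schwarz inequality and (S17). Since $|\mathcal K(z,x)|^2=\rho(x)|\psi_x(z)|^2$, this proves (S15).

We call a time *late* if $|k|\ge N^{-c_1/8}$, and *early* otherwise. Note that $\sigma_2^2\asymp N\min\{|k|^2,1\}$, and that $\sigma_2^2=\sigma^2(1+O(|k|^2))$ at early times.

### 2. Proof of (a)

Equations (S14) and (S15) give $K_c=\sigma_2^2+O(N^{1-c_1})$ for all $\tau$. This proves (a) at late times.

At an early time, put $T=|\tau|$. The lower bound is Theorem 1(b). For the upper bound, (S14) and the inequality $|e_{k+k'}-1|\le|e_k-1|+|e_{k'}-1|$ show that
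$$
\sqrt{K_c(\tau)}\le\sqrt{K_c(\tau-\tau')}+\sqrt{K_c(\tau')}.
$$
Put $\lambda=\varepsilon(T)^{1/3}$. By the choice of constants in $\varepsilon_2$, we may assume $\lambda\le1/8$. Taking $c\le1$ in Theorem 1, we also have $\lambda T\ge1$ and $\varepsilon(\lambda T)\le1$.

Average the inequality over $\lambda T\le|\tau'|\le2\lambda T$, and apply (6) in the windows at $3T/4$ and $\lambda T$. We obtain
$$
\sqrt{K_c(\tau)}\le\sigma(\tau)\big(1+C\lambda+C\varepsilon(T)\lambda^{-2}\big)\le\sigma(\tau)\big(1+C\varepsilon(T)^{1/3}\big).
$$
At early times, $C\varepsilon(T)^{1/3}+C|k|^2\le\varepsilon_2(T)$ for suitable constants. This proves (a).

### 3. Proof of (b)

Windows with $\kappa<N^{-c_1/8}$ are covered by Theorem 1. For the other windows, Plancherel's theorem and (S15) give
$$
\mathrm{Av}_T\;\sigma_2^{-2}|\langle Z\rangle-N\hat\mu|^2\le\frac{CN^{-c_1}}{\kappa^2\min\{\kappa^2,1\}}\le CN^{-c_1/2}.
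$$
Together with (a), this proves the first claim.

Now let $Q$ be radial and $S$ a disc or an annulus. The radial function $\zeta$ vanishes with its derivative on $\partial S$ and solves $\partial\bar\partial\zeta=q$ outside $S$. So it grows quadratically near $\partial S$. By Lemma 2, we may then take for $S'$ the $C\sqrt L$-neighbourhood of $S$, and (S17) gives $\int|\rho-m|\le CL^3\sqrt N$. By symmetry,
$$
\langle Z\rangle-N\hat\mu=\int J_0(|k||x|)\,(\rho-m)(x)\,d^2x .
$$

Split this integral with the cutoff $\theta(x/s)$, where $s=N^{1/4}/\min\{|k|,1\}$. In the outer part $|J_0|\le CN^{-1/8}$, which gives $O(L^3N^{3/8})$.

The inner part is $\langle\nu(f)\rangle$ with $f=\theta(x/s)J_0(|k||x|)$. If $|k|\le1$, use (S5) and $|\partial\bar\partial f|\le C|k|^2(1+|k||x|)^{-1/2}$. If $|k|>1$, use (S6) and $|f|\le C(1+|x|)^{-1/2}$. In both cases the inner part is $O(LN^{3/8})$, which proves (b).

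### 4. Proof of (c)

Let $Y=Z-\langle Z\rangle$. We first show that $\langle Y^2\rangle=o(\sigma_2^2)$. At early times, (a) and (S11) give
$$
\|Y-W_k\|^2=K_c+2\,\mathrm{Re}\langle X_k\rangle+\|W_k\|^2=o(\sigma_2^2).
$$
Hence $\langle Y^2\rangle=-\langle X_k'\rangle+o(\sigma_2^2)$. This is $o(\sigma_2^2)$ by the pointwise bound on $X_k'$ in Section D.1.

At late times, (S15) gives
$$
\langle Y^2\rangle=\frac12\iint\big(e_k(z)-e_k(x)\big)^2|\mathcal K(z,x)|^2
=\frac12\int e_{2k}\big(1-2e^{-|k|^2/4q}+e^{-|k|^2/q}\big)\,dm+O(N^{1-c_1}).
$$
In the original coordinates, the last factor in parentheses, divided by $\min\{|k|^2,1\}$, forms a bounded equicontinuous family on $S$. The Riemann–Lebesgue lemma holds uniformly on such a family, so again $\langle Y^2\rangle=o(\sigma_2^2)$.

For the higher cumulants we use the standard argument of [21]. Let $f=\mathrm{Re}(\bar\lambda e_k)$ with $|\lambda|=1$. For $n\ge2$, the $n$-th cumulant of $\sum_jf(z_j)$ is
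$$
\sum_{i=1}^n\frac{(-1)^{i-1}}{i}\sum_{\substack{n_1+\dots+n_i=n\\ n_1,\dots,n_i\ge1}}\frac{n!}{n_1!\cdots n_i!}\;\mathrm{Tr}\big(f^{n_1}\mathcal K\cdots f^{n_i}\mathcal K\big),
$$
and the coefficients sum to zero.

Deleting one of several factors $\mathcal K$ changes a trace by a term containing $\mathcal Kf^l(1-\mathcal K)f^{l'}\mathcal K$. This term is at most $C_n\|f\mathcal K-\mathcal Kf\|_{\rm HS}^2\le C_nK_c$. So every trace equals $\mathrm{Tr}(f^n\mathcal K)+O_n(K_c)$, and the cumulant is $O_n(K_c)$.

Since $K_c\sim\sigma_2^2\to\infty$, all cumulants of $Y/\sigma_2$ of order at least three tend to zero. Its second moments converge to those of a standard complex Gaussian, so all its moments do. Expanding $|\langle Z\rangle+Y|^{2\alpha}$ gives the sum in (8) with error $o((K_d+\sigma_2^2)^\alpha)$. That sum is at least $(K_d+\sigma_2^2)^\alpha$, which completes the proof. ∎
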